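# Sensitivity of Relative Entropy Regularization under Optimal Tuning: A Covering Formula and a Fourth-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected absolute sensitivity of empirical risk minimization with relative entropy regularization (ERM-RER) has been bounded by a multiple of the square root of the lautum information between models and datasets. This paper determines how much is gained by tuning the regularization factor $\lambda$. Losses take values in $[0,1]$, and both the sample size $n$ and the set of candidate factors are arbitrary. At the best candidate, the worst-case excess of the expected absolute sensitivity over the generalization error is the reciprocal of an explicit covering number of the set, up to absolute constants and an additive term of order $n^{-1/2}$. On average over $[\lambda/2,\lambda]$, with $\lambda\le1$, the lautum bound improves by a factor of order $\sqrt\lambda$, and this factor is optimal. For each $\lambda\le n^{-1/2}$, a noiseless regression problem with six parameters is constructed in which, at every factor in $[\lambda/2,\lambda]$, the generalization error is at most $n^{-1/2}$ while the expected absolute sensitivity is at least of order $n^{-1/4}$. The exponent $1/4$ is optimal.

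## I. Introduction

The solution to an ERM-RER problem is a Gibbs measure on the set of models [1]–[3]. Its sensitivity is the change in expected empirical risk when another measure replaces it. Perlaza, Bisson, Esnaola, Jean-Marie, and Rini [1] studied the case in which the replacement is the Gibbs measure averaged over datasets. They bounded the expected absolute sensitivity by a multiple of the square root of the lautum information [4].

Later work has mostly concerned the signed sensitivity. It has an exact expression [5], and its expectation is the generalization error [2]. This error equals $\lambda$ times the sum of the mutual and lautum informations [6]. It is at most $1/(2\lambda n)$ for losses in $[0,1]$ [7], and its asymptotics at fixed $\lambda$ are given in [8]. Integrals over the temperature are used to bound it in [3] and [9], and concentration of the log-partition function is studied in [10].

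The absolute value adds a different effect, the fluctuation of the expected empirical risk between datasets. This fluctuation is large near a phase transition. In spin glass theory, a classical convexity argument shows that it is small at most temperatures, with upper bounds of fourth-root order [11]–[13]. This suggests that the bound in [1] can be improved by tuning $\lambda$ away from the transitions.

This paper gives the extent of that improvement in three results. First, the lautum bound is sharpened by integrating over the inverse temperature (Theorem 1 and Corollary 1). Second, reference measures are constructed for which every factor in a prescribed set is close to a transition (Theorem 2), and they are shown to be extremal (Theorem 3). Third, for intervals, the worst case is determined jointly in the sample size, the regularization factor, and the lautum information (Theorem 4). The upper bounds build on the comparison of two temperatures, as in [3], and on the convexity argument of [11]–[13]. The construction and the resulting characterizations appear to be new.

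Section II fixes the notation. Section III contains the upper bounds, and Section IV establishes their optimality. Section V discusses the scope of the results. Proofs are in the appendices.

## II. Problem Formulation

### A. Gibbs Measures

A *problem* consists of sets $\mathcal M$, $\mathcal X$, $\mathcal Y$ of models, patterns, and labels, a map $f:\mathcal M\times\mathcal X\to\mathcal Y$, a loss $\ell\ge0$, a data distribution $P_{XY}$, and a nonzero $\sigma$-finite reference measure $Q$ on $\mathcal M$. The function $\ell(f(\theta,x),y)$ is jointly measurable. The random dataset $Z$ has law $P_{XY}^{\otimes n}$. For a dataset $z$ and a probability measure $P$ on $\mathcal M$, let
$$
\mathsf L_z(\theta)=\frac1n\sum_{i=1}^n\ell(f(\theta,x_i),y_i),\qquad \mathsf R_z(P)=\int \mathsf L_z\,dP .
$$

Regularization factors are represented by their reciprocals $\beta=1/\lambda$. Let $F_z(\beta)=\log\int e^{-\beta \mathsf L_z}dQ$. When this is finite, the ERM-RER solution $P_z^\beta$ is given by [1, Lemma 1]
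$$
\frac{dP_z^\beta}{dQ}=\exp\big(-\beta \mathsf L_z-F_z(\beta)\big).
$$
The mean and variance of $\mathsf L_z$ under $P_z^\beta$ are $r_z(\beta)=-F_z'(\beta)$ and $v_z(\beta)=F_z''(\beta)$. Let $r(\beta)=\mathbb E\,r_Z(\beta)$.

A problem is *bounded* if $\ell\le1$ and $Q$ is finite. When $\ell\le1$, finiteness of $Q$ is necessary for $F_z(\beta)<\infty$. In a bounded problem, the formulas above make sense for all real $\beta$, and $r_z$ is nonincreasing with values in $[0,1]$.

### B. Sensitivity and Lautum Information

The sensitivity is $\mathsf S_\beta(z,P)=\mathsf R_z(P)-r_z(\beta)$. Let $P^\beta=\mathbb E\,P_Z^\beta$, and write $s^-=\max\{-s,0\}$.

**Definition 1.** The expected absolute sensitivity, the generalization error, and the lautum information are
$$
A(\beta)=\mathbb E\,|\mathsf S_\beta(Z,P^\beta)|,\qquad G(\beta)=\mathbb E\,\mathsf S_\beta(Z,P^\beta),\qquad J(\beta)=\mathbb E\,D(P^\beta\|P_Z^\beta).
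$$
The *excess sensitivity* is $\Gamma(\beta)=2\,\mathbb E[\mathsf S_\beta(Z,P^\beta)^-]$. It equals $A(\beta)-G(\beta)$ whenever $A(\beta)$ is finite.

**Lemma 1** ([6, Theorem 1]). *In a bounded problem, $\beta G(\beta)$ is the sum of $J(\beta)$ and the mutual information between the model and the dataset. In particular, $0\le J(\beta)\le\beta G(\beta)$.*

The benchmark is [1, Theorem 4], which states that
$$
A(\beta)\le\sqrt{2B^2J(\beta)}, \tag{1}
$$
where $B^2$ is the supremum of $v_z(\gamma)$ over datasets and $\gamma>0$. For bounded problems this supremum is at most $1/4$, and (1) holds with $B^2=1/4$ by Pinsker's inequality.

**Remark 1.** The dataset-dependent bound behind (1), [1, Theorem 2], does not hold as printed for positive sensitivities. Take two models with risks $0$ and $1$ and reference masses $1-p$ and $p<1/2$. Let $\beta=1$, and let $P$ be the point mass at the second model. The sensitivity exceeds $1-p$, whereas the bound is at most $\sqrt{2p(1+\log(1/p))}$, which vanishes as $p\to0$. Nothing below relies on that bound.

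## III. Sensitivity over a Range of Regularization Factors

### A. Dataset-Dependent Bounds

The variance $v_z$ can be large at a given temperature, but its integral is at most the range of the risk. The following theorem uses this fact in place of the supremum in (1).

**Theorem 1.** *Fix a dataset $z$, a Borel set $\mathcal B\subset(0,\infty)$, and probability measures $P_\beta\ll Q$ depending measurably on $\beta\in\mathcal B$. Let $\mathcal D=\int_{\mathcal B}D(P_\beta\|P_z^\beta)\,d\beta$.*

*(a) If the problem is bounded, then*
$$
\int_{\mathcal B}|\mathsf S_\beta(z,P_\beta)|\,d\beta\le2\sqrt{\mathcal D},
$$
*and the constant $2$ cannot be decreased.*

*(b) For any nonnegative loss and $\sigma$-finite $Q$, if $\mathcal B\subset[b,\infty)$ and both $F_z(b)$ and $r_z(b)$ are finite, then*
$$
\int_{\mathcal B}\mathsf S_\beta(z,P_\beta)^-\,d\beta\le\sqrt{2\,r_z(b)\,\mathcal D}.
$$

*Proof:* See Appendix A. ∎

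### B. Dataset-Independent Bounds

Taking $P_\beta=P^\beta$ and applying Tonelli's theorem and Jensen's inequality gives the following.

**Corollary 1.** *Every bounded problem satisfies*
$$
\int_{\mathcal B}A\,d\beta\le2\Big(\int_{\mathcal B}J\,d\beta\Big)^{1/2}. \tag{2}
$$
*If instead the hypotheses of Theorem 1(b) hold almost surely and $r(b)<\infty$, then $\int_{\mathcal B}\Gamma\,d\beta\le\big(8\,r(b)\int_{\mathcal B}J\,d\beta\big)^{1/2}$.*

For $\mathcal B=[b,2b]$, inequality (2) is (1) for the averages of $A$ and $J$, with $B^2$ replaced by $2/b$. The second statement requires no variance or sub-Gaussian assumption.

The next lemma brings in the sample size. It shows that the excess sensitivity can be large only where $r$ drops quickly.

**Lemma 2.** *In a bounded problem, for all $\beta>0$ and $h\in(0,1]$,*
$$
\Gamma(\beta)\le4\min\Big\{1,\frac\beta{\sqrt n}\Big\}\big(r(\beta-h\beta)-r(\beta+h\beta)\big)+\frac{12}{h\sqrt n}.
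$$

*Proof:* See Appendix B. ∎

## IV. Optimality

### A. Arbitrary Candidate Sets

Suppose that $\beta$ is selected from a nonempty set $\mathcal B\subset(0,\infty)$ with full knowledge of the problem, including $P_{XY}$. The smallest excess sensitivity that can be guaranteed is
$$
\Psi_n(\mathcal B)=\sup_{\text{bounded problems}}\ \inf_{\beta\in\mathcal B}\Gamma(\beta).
$$
It is governed by the following covering number.

**Definition 2.** For $N\ge1$, let $\kappa_N(\gamma)=\max\{1,N/\gamma\}$. A real $m>0$ is *admissible* if $\mathcal B$ can be covered by finitely many intervals $[\gamma_j,(1+m/N)\gamma_j]$, with $\gamma_j>0$, such that
$$
\sum_j\kappa_N(\gamma_j)\le m .
$$
The infimum of the admissible $m$ is denoted by $m_N(\mathcal B)\in[1,\infty]$.

The lower bounds all use the same learning task. Only the reference measure varies.

**Definition 3.** In the *regression task*, $X$ is uniform on $\{-1,1\}^5$, $\mathcal Y=[0,1]$, $\ell(y,y')=|y-y'|$, and
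$$
f(\theta,x)=\theta_0+\sum_{a=1}^5\theta_ax_a .
$$
The set $\mathcal M\subset\mathbb R^6$ contains the $\theta$ for which $f(\theta,\cdot)$ takes values in $[0,1]$. The label is $Y=f(\theta^\star,X)$, with $\theta^\star=0$.

**Theorem 2.** *Let $n\ge1$, $N\ge\sqrt n$, and $m_N(\mathcal B)\le10^{-6}N$. The regression task admits a finitely supported probability measure $Q$, with $Q(\{\theta^\star\})>0$, such that for every $\beta\in\mathcal B$,*
$$
\Gamma(\beta)\ge\frac{10^{-8}}{m_N(\mathcal B)},\qquad G(\beta)\le\min\Big\{\frac1N,\frac\beta{N^2}\Big\}.
$$

*Proof:* See Appendix C. ∎

The labels are noiseless, and $Q$ is coherent and consistent in the sense of [1]. The lower bound therefore holds under the most favorable assumptions considered there. The next theorem shows that these examples are extremal.

**Theorem 3.** *For every $n\ge1$ and every nonempty $\mathcal B\subset(0,\infty)$, with $m=m_{\sqrt n}(\mathcal B)$,*
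$$
\frac{10^{-8}}{m}-\frac1{\sqrt n}\ \le\ \Psi_n(\mathcal B)\ \le\ 84\max\Big\{\frac1m,\frac1{\sqrt n}\Big\}.
$$
*The term $-1/\sqrt n$ can be omitted when $m\le10^{-6}\sqrt n$.*

*Proof:* See Appendix D. ∎

Counting intervals in Definition 2 gives the following orders. The second row is computed in Appendix E.

| Candidate set $\mathcal B$ | Order of $1/m_{\sqrt n}(\mathcal B)$ |
|---|---|
| $\{\beta\}$ | $\min\{1,\beta/\sqrt n\}$ |
| $[b,2b]$, with $b\ge1$ | $\min\{\sqrt{b/n},\,n^{-1/4}\}$ |
| Uniform grid of $k$ points on $[b,2b]$, with $b\ge\sqrt n$ | $\max\{1/k,\,n^{-1/4}\}$ |
| Middle-thirds Cantor set on $[b,2b]$, with $b\ge\sqrt n$ | $n^{-\alpha/(2+2\alpha)}$, where $\alpha=\log2/\log3$ |
| $[\sqrt n,n]$, with $n\ge2$ | $n^{-1/4}(\log n)^{-1/2}$ |

Thus, refining a grid improves the guarantee until the grid has about $n^{1/4}$ points. Further candidates in the same interval improve it by at most a constant factor.

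### B. Intervals and Lautum Information

For intervals, the additive term can be removed and a constraint on the lautum information can be included.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $n\ge1$, $b\ge1$, $\Lambda\in(0,\infty]$, and*
$$
\Phi=\min\Big\{\sqrt{\Lambda/b},\ \sqrt{b/n},\ n^{-1/4}\Big\}.
$$

*(a) Every bounded problem with $\frac1b\int_b^{2b}J\,d\beta\le\Lambda$ satisfies $\frac1b\int_b^{2b}\Gamma\,d\beta\le48\,\Phi$.*

*(b) The regression task admits a finitely supported probability measure $Q$, with $Q(\{\theta^\star\})>0$, such that for every $\beta\in[b,2b]$,*
$$
J(\beta)\le\Lambda,\qquad G(\beta)\le n^{-1/2},\qquad A(\beta)\ge\Gamma(\beta)\ge c\,\Phi .
$$

*Proof:* See Appendix E. ∎

When $\Lambda\le\min\{b^2/n,\,b/\sqrt n\}$, one has $\Phi=\sqrt{\Lambda/b}$. Inequality (2) then bounds the average of $A$ by $2\Phi$, while the example has $A\ge c\Phi$ on the whole interval. Hence, in the worst case, tuning improves (1) by a factor of exact order $b^{-1/2}$. Up to constants, the best $\beta$ does no better than a uniformly random one.

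When $b\ge\sqrt n$ and $\Lambda=\infty$, the example has $G\le n^{-1/2}$ and $A\ge c\,n^{-1/4}$ throughout $[b,2b]$. By part (a), no bounded problem with $G\le n^{-1/2}$ on that interval has $A$ of larger order throughout it.

## V. Final Remarks

By (5) below, the same examples give $\mathbb E|r_Z(\beta)-r(\beta)|\ge c\,n^{-1/4}-\frac12n^{-1/2}$ on an entire interval. The fourth-root rate of the convexity argument is therefore optimal over the class of bounded problems. No claim is made about particular spin glass models.

The results are worst-case statements. The reference measures depend on $n$ and $\mathcal B$, and the selected factor may depend on the data distribution but not on the realized dataset. Apart from Theorem 1(a), the constants have not been optimized. The worst case under a lautum constraint is left open for general candidate sets.

## Appendix A: Proof of Theorem 1

Fix $\beta$ and write $P=P_\beta$, $S=\mathsf S_\beta(z,P)$, and $D_\beta=D(P\|P_z^\beta)$. Assume that $D_\beta$ and $\mathsf R_z(P)$ are finite, since otherwise (3) and (4) are trivial. For any $\gamma$ at which the Gibbs measure exists,
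$$
D_\beta\ge D_\beta-D(P\|P_z^\gamma)=(\beta-\gamma)\mathsf R_z(P)+F_z(\beta)-F_z(\gamma)=\int_\beta^\gamma\big(r_z(s)-\mathsf R_z(P)\big)ds .
$$
Taking $\gamma=\beta+t$, with $t>0$, gives
$$
S^-\le\frac{D_\beta}t+\frac1t\int_0^t\big(r_z(\beta)-r_z(\beta+s)\big)ds. \tag{3}
$$
In a bounded problem, $\gamma=\beta-t$ is also allowed. The two choices together give
$$
|S|\le\frac{D_\beta}t+\frac1t\int_0^t\big(r_z(\beta-s)-r_z(\beta+s)\big)ds. \tag{4}
$$

For (a), $r_z$ is monotone with values in $[0,1]$, so $\int_{\mathbb R}(r_z(\beta-s)-r_z(\beta+s))\,d\beta\le2s$. Integrating (4) gives the bound $\mathcal D/t+t$.

For (b), $\int_b^\infty(r_z(\beta)-r_z(\beta+s))\,d\beta\le s\,r_z(b)$. Integrating (3) gives the bound $\mathcal D/t+t\,r_z(b)/2$. Optimizing $t$ proves both inequalities.

For sharpness, take two models with risks $0$ and $1$ and reference masses $1$ and $e^T$. Let $\mathcal B=(0,2T)$, and let $P_\beta$ be the point mass at a model of smallest Gibbs probability. Then
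$$
|S|=\frac1{1+e^{-|\beta-T|}},\qquad D_\beta=\log\big(1+e^{|\beta-T|}\big).
$$
As $T\to\infty$, their integrals over $\mathcal B$ are $2T+O(1)$ and $T^2+O(1)$. ∎

## Appendix B: Proof of Lemma 2

Let $Z^{(i)}$ be $Z$ with its $i$-th point resampled. The Efron–Stein inequality states that
$$
\operatorname{Var}\varphi(Z)\le\tfrac12\sum_i\mathbb E\big(\varphi(Z)-\varphi(Z^{(i)})\big)^2 .
$$
Also, $\operatorname{Var}\varphi(Z)\le na^2/4$ if replacing one point changes $\varphi$ by at most $a$ [14, Theorem 3.1 and Corollary 3.2]. Replacing one point changes $F_z(\gamma)$ by at most $\gamma/n$ for $\gamma\ge0$. Its standard deviation therefore satisfies $\operatorname{sd}F_Z(\gamma)\le\gamma/(2\sqrt n)$.

The variable $\mathsf R_Z(P^\beta)$ is an average of $n$ independent variables in $[0,1]$. Since $G\ge0$,
$$
\Gamma(\beta)\le\mathbb E\,|\mathsf S_\beta(Z,P^\beta)-G(\beta)|\le\frac1{2\sqrt n}+\mathbb E\,|r_Z(\beta)-r(\beta)|. \tag{5}
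$$
Set $s=h\beta$ and $\delta=r(\beta-s)-r(\beta+s)$.

*Case $\beta\ge\sqrt n$.* This case follows the standard convexity argument [12]. Let $T=(F_Z(\beta)-F_Z(\beta+s))/s$. Then $T\le r_Z(\beta)$, $\mathbb ET\ge r(\beta)-\delta$, and $\operatorname{sd}T\le3/(2h\sqrt n)$. Therefore,
$$
\mathbb E|r_Z(\beta)-r(\beta)|=2\,\mathbb E\big(r_Z(\beta)-r(\beta)\big)^-\le2\delta+2\,\mathbb E(T-\mathbb ET)^-\le2\delta+\frac3{2h\sqrt n}.
$$
With (5), this proves the claim.

*Case $\beta<\sqrt n$.* Let $\psi_z=F_z(\beta+s)+F_z(\beta-s)-2F_z(\beta)\ge0$. Let $\Theta$ and $\Theta'$ be independent with law $P_z^\beta$. Symmetry and the convexity of $x\mapsto\cosh(s\sqrt x)$ give
$$
e^{\psi_z}=\mathbb E\cosh\big(s(\mathsf L_z(\Theta)-\mathsf L_z(\Theta'))\big)\ge\cosh\big(s\sqrt{2v_z(\beta)}\big).
$$
Hence $s\sqrt{2v_z(\beta)}\le\psi_z+\log2$. Moreover, $\mathbb E\psi_Z\le s\delta$ and $\operatorname{sd}\psi_Z\le2\beta/\sqrt n\le2$. Taking $L^2$ norms yields
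$$
\sqrt{2\,\mathbb E\,v_Z(\beta)}\le\delta+3/s. \tag{6}
$$

If $z$ and $z'$ differ in one point, then $|dP_{z'}^\beta/dP_z^\beta-1|\le e^{2\beta/n}-1\le7\beta/n$, because $\beta\le n$. Thus,
$$
|r_{z'}(\beta)-r_z(\beta)|\le\frac1n+\bigg|\int\big(\mathsf L_z-r_z(\beta)\big)\Big(\frac{dP_{z'}^\beta}{dP_z^\beta}-1\Big)dP_z^\beta\bigg|\le\frac{1+7\beta\sqrt{v_z(\beta)}}n .
$$
The Efron–Stein inequality and (6) give
$$
\operatorname{sd}r_Z(\beta)\le\frac1{\sqrt{2n}}+\frac{7\beta}{2\sqrt n}\Big(\delta+\frac3{h\beta}\Big).
$$
Substituting into (5) completes the proof. ∎

## Appendix C: Proof of Theorem 2

The reference measure is built from staircases of risk levels. On each staircase, the data affect only the odd steps, so they decide which of two adjacent steps is preferred near a transition. Five staircases are interlaced so that every $\beta\in\mathcal B$ is near a transition of one of them.

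### A. Staircase Measures

A *staircase* is a possibly empty list of transitions $0<g_1<\dots<g_K$ with jumps $\Delta_1,\dots,\Delta_K>0$. Its states are $i=0,\dots,K$. State $i$ has level $u_i=\sum_{l>i}\Delta_l$ and mass $\exp(-\sum_{l\le i}\Delta_lg_l)$.

Take five staircases whose jumps sum to at most $1/2$ in total, and let $0<\varepsilon\le1/(20\sqrt n)$. To the states $(i_1,\dots,i_5)$, associate the model
$$
\theta_0=\frac14+\sum_{a=1}^5u^{(a)}_{i_a},\qquad\theta_a=\varepsilon\sqrt n\;\mathbb 1\{i_a\text{ odd}\}.
$$
It belongs to $\mathcal M$, since $\theta_0\in[1/4,3/4]$ and $\sum_{a\ge1}|\theta_a|\le1/4$. Let $Q$ be the normalized image of the product of the five mass functions.

For a given $\beta$ and a nonempty staircase, define
$$
q_i=\exp\Big(\sum_{l\le i}\Delta_l(\beta-g_l)\Big),\qquad H=\log\frac{\sum_{i\text{ odd}}q_i}{\sum_{i\text{ even}}q_i},\qquad d=\frac{\sum_{i\text{ odd}}q_iu_i}{\sum_{i\text{ odd}}q_i}-\frac{\sum_{i\text{ even}}q_iu_i}{\sum_{i\text{ even}}q_i}.
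$$

**Lemma 3.** *Let $\tau=\beta\varepsilon$ and $\bar\tau=\min\{1,\tau\}$. Then $G(\beta)\le\frac52\varepsilon\bar\tau$. If some staircase satisfies $|H|\le4+\tau/4$ and $|d|\ge5\cdot10^4\varepsilon$, then $\Gamma(\beta)\ge10^{-4}|d|\,\bar\tau$.*

*Proof:* Let $W_a$ be $n^{-1/2}$ times the sum of the $a$-th coordinates of the $n$ patterns. These variables are independent and symmetric, with $\mathbb EW_a^2=1$ and $\mathbb EW_a^4\le3$. The empirical risk is
$$
\frac14+\sum_a\Big(u_{i_a}^{(a)}+\varepsilon W_a\mathbb 1\{i_a\text{ odd}\}\Big).
$$
The Gibbs measure is therefore the image of a product measure on the states. The $a$-th state is odd with probability $p_a=\sigma(H_a-\tau W_a)$, where $\sigma(x)=1/(1+e^{-x})$. Given its parity, its law is proportional to $q_i$ and does not depend on the data. Hence $\mathsf S_\beta(Z,P^\beta)=U+V$, where
$$
U=\sum_a d_a(\mathbb Ep_a-p_a),\qquad V=\varepsilon\sum_aW_a(\mathbb Ep_a-p_a),
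$$
and the sums run over the nonempty staircases.

Since $\sigma$ is $\frac14$-Lipschitz, $\operatorname{sd}p_a\le\min\{1/2,\tau/4\}$. The Cauchy–Schwarz inequality gives $\mathbb E|V|\le\frac52\varepsilon\bar\tau$. As $G=\mathbb EV$, the first claim follows. The terms of $U$ are independent and centered, so Jensen's inequality gives, for each $a$,
$$
\Gamma(\beta)\ge\mathbb E|U|-2\,\mathbb E|V|\ge|d_a|\,\mathbb E|p_a-\mathbb Ep_a|-5\varepsilon\bar\tau. \tag{7}
$$

By the Paley–Zygmund inequality and symmetry, each of the events $\{W_a\ge1/2\}$ and $\{W_a\le-1/2\}$ has probability at least $3/32$. Thus,
$$
\mathbb E|p_a-\mathbb Ep_a|\ge\frac3{32}\big(\sigma(H_a+\tau/2)-\sigma(H_a-\tau/2)\big).
$$
If $|H_a|\le4+\tau/4$, then $[H_a-\tau/2,H_a+\tau/2]$ contains a subinterval of $[-5,5]$ of length $\bar\tau/2$. On $[-5,5]$, $\sigma'\ge1/151$. Hence $\mathbb E|p_a-\mathbb Ep_a|\ge2\cdot10^{-4}\bar\tau$, and (7) gives the second claim. ∎

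### B. Placement of the Transitions

Choose an admissible $m\le2m_N(\mathcal B)$, and set
$$
\varepsilon=\frac1{20N},\qquad\Delta(\gamma)=\frac{\kappa_N(\gamma)}{80m},\qquad w(\gamma)=\frac{3+\varepsilon\gamma/4}{\Delta(\gamma)} .
$$
The function $\Delta$ is nonincreasing, $\Delta(2\gamma)\ge\Delta(\gamma)/2$, and $w$ is nondecreasing. Moreover,
$$
\frac{w(\gamma)}{\gamma}=\frac mN\cdot\frac{240N+\gamma}{\max\{\gamma,N\}}.
$$
Since $m\le2\cdot10^{-6}N$, it follows that
$$
\Delta(\gamma)\ge10^5\varepsilon,\qquad\frac mN\,\gamma\le w(\gamma)\le\frac\gamma5. \tag{8}
$$

Let $t_1=\inf\mathcal B>0$. Let $t_{j+1}=\inf\{\beta\in\mathcal B:\beta>t_j+w(t_j)\}$ for as long as this set is nonempty. These points lie in the closure of $\mathcal B$, and thus in the cover from Definition 2. By (8), each interval of that cover contains at most two of them. The sequence is therefore finite, and
$$
\sum_j\Delta(t_j)\le\frac{2m}{80m}<\frac12,\qquad\mathcal B\subset\bigcup_j\,[t_j,t_j+w(t_j)].
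$$

Assign the transition $t_j$, with jump $\Delta(t_j)$, to the staircase $a\equiv j\pmod5$. Consecutive transitions $g'<g''$ of one staircase then satisfy
$$
g''\ge g'+5w(g'). \tag{9}
$$

### C. Verification of the Hypotheses of Lemma 3

Fix $\beta\in\mathcal B$. Some staircase has a transition $g=g_j$ with $\beta\in[g,g+w(g)]$. Write $\Delta=\Delta(g)$ and $w=w(g)$, so that $3\le\Delta w\le3+\tau/4$. Rescale the weights of this staircase so that $q_{j-1}=1$. Then $1\le q_j\le e^{\Delta w}$. It remains to show that the other states contribute little.

*States after $j$.* The map $\gamma\mapsto\Delta(\gamma)(\gamma-\beta)$ is nondecreasing on $[\beta,\infty)$. By (8) and (9), every $l>j$ satisfies
$$
\Delta(g_l)(g_l-\beta)\ge4w\,\Delta(g+5w)\ge2\Delta w.
$$
Hence $q_{j+k}\le e^{(1-2k)\Delta w}\le e^{-3k}$ for $k\ge1$. The level $u_{j+k}$ is within $(k+1)\Delta$ of both $u_{j-1}$ and $u_j$.

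*States before $j-1$.* Suppose $j\ge2$. If $g_{j-1}\ge g/2$, then (9) gives $g-g_{j-1}\ge15/\Delta(g_{j-1})\ge3/\Delta$. Otherwise, $g-g_{j-1}\ge g/2\ge w\ge3/\Delta$. In both cases, $\beta-g_l\ge3/\Delta$ for all $l<j$. Therefore,
$$
q_{j-1-k}\le e^{-3y_k},\qquad\text{where } y_k=\frac{u_{j-1-k}-u_{j-1}}{\Delta}\ge k .
$$
The level $u_{j-1-k}$ is within $(y_k+1)\Delta$ of both $u_{j-1}$ and $u_j$.

Since $(y+1)e^{-3y}$ decreases on $[0,\infty)$, these estimates give $\sum_{i\ne j-1,j}q_i\le1/4$ and
$$
\sum_{i\ne j-1,j}q_i\max\{|u_i-u_{j-1}|,|u_i-u_j|\}\le2\Delta\sum_{k\ge1}(k+1)e^{-3k}\le\frac\Delta4 .
$$
Each parity class contains one of the states $j-1$ and $j$, and thus has weight at least one. Its mean level is therefore within $\Delta/4$ of the level of that state. Consequently,
$$
|d|\ge\frac\Delta2\ge5\cdot10^4\varepsilon,\qquad|H|\le\Delta w+\log\frac54\le4+\frac\tau4 .
$$

Lemma 3 now applies. Since $\bar\tau\,\kappa_N(g)\ge1/20$, it gives
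$$
\Gamma(\beta)\ge\frac{10^{-4}}{3200\,m}\ge\frac{1.5\cdot10^{-8}}{m_N(\mathcal B)},\qquad G(\beta)\le\frac18\min\Big\{\frac1N,\frac\beta{N^2}\Big\}.
$$

Finally, add a small mass at $\theta^\star$ and renormalize. There are finitely many models in the support and finitely many datasets, and $\mathcal B$ lies in a compact subset of $(0,\infty)$. Thus $\Gamma$ and $G$ converge uniformly on $\mathcal B$ as the added mass tends to zero. Both bounds above have slack, so the theorem follows. ∎

## Appendix D: Proof of Theorem 3

Let $N=\sqrt n$. If $m\le10^{-6}N$, the lower bound follows from Theorem 2. Otherwise, the stated lower bound is negative and holds trivially.

For the upper bound, let $\mu=\frac12\min\{m,N\}$ and $\eta=\mu/N\le1/2$. Consider the cells $[(1+\eta)^k,(1+\eta)^{k+1})$, with $k\in\mathbb Z$, that meet $\mathcal B$. Since $\mu$ is not admissible and $\kappa_N\ge1$, some finite collection of these cells satisfies $\sum_k\kappa_N((1+\eta)^k)>\mu$. Choose $\beta_k\in\mathcal B$ in each cell of the collection. Then $\sum_k\kappa_N(\beta_k)>2\mu/3$.

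Let $h=\eta/2$ and $\delta_k=r(\beta_k-h\beta_k)-r(\beta_k+h\beta_k)$. The interval $[\beta_k-h\beta_k,\beta_k+h\beta_k]$ lies within the cells $k-1$, $k$, and $k+1$. Hence $\sum_k\delta_k\le3$. Lemma 2 gives
$$
\Gamma(\beta_k)\le\frac{4\delta_k}{\kappa_N(\beta_k)}+\frac{24}\mu .
$$
Averaging with weights proportional to $\kappa_N(\beta_k)$ yields
$$
\inf_{\mathcal B}\Gamma\le\frac{18}\mu+\frac{24}\mu=\frac{84}{\min\{m,N\}}.\qquad∎
$$

## Appendix E: Proof of Theorem 4

*Part (a).* By (2), the average of $\Gamma\le A$ is at most $2\sqrt{\Lambda/b}$.

For the other two terms, let $N=\sqrt n$, $\kappa=\kappa_N(b)\le N$, and $h=\frac12\sqrt{\kappa/N}\le\frac12$. Since $r$ is monotone with values in $[0,1]$,
$$
\int_0^\infty\big(r(\beta-h\beta)-r(\beta+h\beta)\big)\frac{d\beta}\beta\le\log\frac{1+h}{1-h}\le3h .
$$
On $[b,2b]$, one has $1/b\le2/\beta$ and $\min\{1,\beta/N\}\le2/\kappa$. Lemma 2 therefore gives
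$$
\frac1b\int_b^{2b}\Gamma\,d\beta\le\frac{48h}\kappa+\frac{12}{hN}=\frac{48}{\sqrt{\kappa N}}=48\min\big\{\sqrt{b/n},\,n^{-1/4}\big\}.
$$

*The covering number of an interval.* For any $N\ge1$ and $b\ge1$, let $\nu=\sqrt{N\kappa_N(b)}=\max\{\sqrt N,N/\sqrt b\}\le N$. Then
$$
\nu/2\le m_N([b,2b])\le2\nu. \tag{10}
$$
For the upper bound, take $m=2\nu$ and the left endpoints $b(1+jm/N)$ for $0\le j<\lceil N/m\rceil$. These give a cover whose weights $\kappa_N$ sum to at most $3\nu/2$. For the lower bound, any cover with parameter $m$ needs at least $(N\log2)/m$ intervals that meet $[b,2b]$, each of weight at least $\kappa_N(b)/2$. Admissibility then forces $m^2\ge\nu^2(\log2)/2$.

*Part (b) for $b\ge b_0=4\cdot10^{12}$.* Let $x=\max\{\Lambda,\sqrt\Lambda\}$ and $N=b_0\max\{\sqrt n,2b/x\}$. By (10), $m_N([b,2b])\le2N/\sqrt{b_0}=10^{-6}N$, so Theorem 2 applies. With Lemma 1, it gives $G(\beta)\le n^{-1/2}$ and
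$$
J(\beta)\le\min\{\beta/N,\beta^2/N^2\}\le\min\{x,x^2\}=\Lambda .
$$
Since $\min\{\sqrt x,x\}=\sqrt\Lambda$, it also gives
$$
\Gamma(\beta)\ge\frac{10^{-8}}2\min\Big\{\frac1{\sqrt N},\frac{\sqrt b}N\Big\}\ge\frac{10^{-8}}{4b_0}\,\Phi .
$$

*Part (b) for $1\le b<b_0$.* Let $\rho=\min\{\sqrt\Lambda,n^{-1/2}\}$ and $\varepsilon=10^{-5}\rho/b$. Use one staircase with the single transition $b$ and jump $1/(2b)$, and leave the other four empty. On $[b,2b]$,
$$
|H|\le\frac12,\qquad|d|=\frac1{2b}\ge5\cdot10^4\varepsilon,\qquad10^{-5}\rho\le\tau\le2\cdot10^{-5}\rho .
$$
Lemmas 1 and 3 give $J\le\frac52\tau^2<\Lambda$, $G<n^{-1/2}$, and $\Gamma\ge10^{-9}\rho/(2b)$. Since $\Phi\le\rho\sqrt b$, it follows that $\Gamma\ge10^{-9}\Phi/(2b_0^{3/2})$. A small mass at $\theta^\star$ is added as in Appendix C, at the cost of halving this constant. ∎
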